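# Support vector accuracy as a near-optimal two-sample test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Held-out accuracy above one half is evidence that two distributions differ. For Gaussian mean shifts, Kim, Ramdas, Singh and Wasserman showed that the accuracy of linear discriminant analysis is a constant factor less efficient than Hotelling's statistic. We remove all assumptions on the shape of the distributions and find that, in the worst case, a standard classifier wins by a polynomial factor. The data lie in the unit ball of a Hilbert space, as they do for any normalized kernel. If the classes are separated with margin $\gamma$, accurate classification needs order $\gamma^{-2}$ observations. We prove that (a) every two-sample test needs order $\gamma^{-4/3}$ observations, (b) the held-out accuracy of a support vector machine trained by one pass of stochastic gradient descent attains this rate up to a logarithm, and (c) every test based on the sample means and pooled covariance, including MMD and kernel Hotelling tests, needs order $\gamma^{-3/2}$. If instead the log density ratio is linear with norm at most $B$ and the total variation distance is at least $\epsilon$, the minimax sample size is $B/\epsilon^3+(B/\epsilon^2)^{4/3}$ up to a logarithm, and the same classifier attains it. The main tool is an analysis of stochastic gradient descent, valid for every pair of distributions, whose error is small relative to the advantage over chance.

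**Keywords:** classification accuracy, two-sample testing, support vector machine, Hotelling's $T^2$ test, kernel methods, minimax rate.

## 1. Introduction

Applied researchers often compare two samples by training a classifier to tell them apart. Kim, Ramdas, Singh and Wasserman (2021), cited below as KRSW, gave a precise account of the power of this practice. For two Gaussians with a common covariance, the accuracy of linear discriminant analysis (LDA) detects a mean shift at the same rate as the corresponding Hotelling test, with relative efficiency at most $1/\sqrt\pi$. Moreover, the test succeeds while the classifier is still barely better than guessing.

Both findings rest on a Gaussian or elliptical model, whereas much of the appeal of a classifier is that it needs no such model. Learning theory tells us, for arbitrary distributions, when a linear or kernel classifier becomes accurate. It says much less about the earlier moment at which the classifier becomes detectably better than chance. We therefore ask: *with no model for the data, how soon does a standard classifier beat chance, and can any test detect the difference sooner?*

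### 1.1 Practical motivation

A typical brain decoding study trains a support vector machine (SVM) on few observations with many features and reports an accuracy slightly above one half. The features are dependent and non-Gaussian, and their covariance is unknown. At these sample sizes the usual generalization bounds are vacuous, so they do not even guarantee that the expected accuracy exceeds one half. The analyst might reasonably suspect that a dedicated test would be safer.

### 1.2 Overview of the main results

Our first contribution concerns the SVM with squared hinge loss, trained by a single pass of stochastic gradient descent (SGD).

- **Accuracy near chance (Theorem 5.1).** For every pair of distributions, the advantage of SGD over chance is bounded below, up to a small relative error, by a quantity computed from gradient descent on the population. Consequently, the minimax accuracy under margin $\gamma$ with $n\le\gamma^{-2}$ observations exceeds $1/2$ by $n\gamma^2$, up to a logarithmic factor (Corollary 5.1).
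- **Uniform finite-sample power (Theorems 6.1 and 6.2).** The accuracy test detects every pair with margin $\gamma$ from about $\gamma^{-4/3}$ observations. Its studentized version detects every log-linear alternative from about $B/\epsilon^3+(B/\epsilon^2)^{4/3}$ observations.

Our second contribution is to compare these guarantees with those of other tests.

- **Minimax lower bounds (Theorem 3.1).** Neither rate can be improved by any test, apart from the logarithm.
- **Suboptimality of Hotelling-type tests (Theorem 4.1).** Tests built from the sample means and pooled covariance have trivial worst-case power when $n=o(\gamma^{-3/2})$, even with permutation calibration.

KRSW list uniform power guarantees, classifiers obtained by risk minimization, and kernel classifiers among their open directions. Our results address all three at the level of rates.

### 1.3 Interpreting our results and practical takeaway messages

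1. Testing is polynomially easier than classification without any Gaussian assumption: $\gamma^{-4/3}$ observations against $\gamma^{-2}$.
2. Given a feature map, the SVM accuracy test is nearly minimax, and replacing it by a Hotelling-type test on the same features can cost a polynomial factor.

These are worst-case statements with unspecified constants. When a Gaussian mean shift is credible, the recommendation of KRSW to use a tailored statistic stands. Our lower bounds range over all distributions on the ball, so the problem may be easier for one particular kernel.

### 1.4 Related work

The closest work is that of Gerber, Han and Polyanskiy (2023). They prove that accuracy tests are minimax optimal, or nearly so, for discrete distributions, smooth densities and Gaussian sequences, with a classifier designed for each model. Our bound uses one standard algorithm and allows arbitrary features. For the discrete kernel it recovers, up to a logarithm, the closeness testing rate of Chan, Diakonikolas, Valiant and Valiant (2014). Other analyses of classifier tests include Lopez-Paz and Oquab (2017) and, for real-valued scores, Kübler et al. (2022).

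Kernel tests are usually based on the maximum mean discrepancy (MMD; Gretton et al., 2012) or its covariance-regularized versions (Harchaoui, Bach and Moulines, 2007). Regularized versions are minimax optimal under conditions on the kernel's eigenvalues and the smoothness of the density difference (Hagrass, Sriperumbudur and Li, 2024; Li and Yuan, 2026). We impose neither condition.

Kong and Valiant (2018) estimate the best linear accuracy from fewer observations than learning requires, under distributional assumptions and with a known or well-conditioned covariance. Goldman, Kearns and Schapire (1995) study the sample size needed for a small advantage over chance. Without a margin, the related problem of testing whether labels come from a halfspace is nearly as hard as learning (Blais, Ferreira Pinto and Harms, 2021; Chen et al., 2026).

Some of our tools are borrowed. Splitting SGD into a linear noise process and a remainder is familiar in stochastic approximation (e.g., Bach and Moulines, 2013). Our lower bounds use the second-moment method for spiked Gaussian models (e.g., Perry et al., 2018) and a hidden-direction construction in the style of Diakonikolas, Kane and Stewart (2017).

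**Paper outline.** Section 2 defines the alternatives, the classifier and the tests. Sections 3 and 4 give the lower bounds. Section 5 studies the accuracy of the classifier, Section 6 derives the power of the tests, and Section 7 concludes. Open problems and all proofs are in the supplement.

**Notation.** We write $x_+=\max(x,0)$, $\psi(s)=\min(s,1)$ and $\mathrm{clip}(s)=\max\{\psi(s),-1\}$. Total variation distance is denoted by $\mathrm{TV}$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$.

## 2. Background

### 2.1 Two-sample testing

Let $P_0,P_1$ be distributions on the unit ball of a separable real Hilbert space $\mathcal H$. This covers data of any kind through the feature map of a kernel with $K(x,x)\le1$. An intercept can be included as a constant feature. For the lower bounds we take $\mathcal H$ to be infinite-dimensional.

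Given independent samples $X_1,\dots,X_{2n}\sim P_0$ and $Y_1,\dots,Y_{2n}\sim P_1$ with $n\ge2$, we test $H_0:P_0=P_1$. A test has level $\alpha$ if it rejects with probability at most $\alpha$ under every null pair. We consider two classes of alternatives.

- The *margin class* $\mathcal M(\gamma)$ consists of the pairs for which some unit vector $\theta$ satisfies $\langle\theta,Y\rangle\ge\gamma$ and $\langle\theta,X\rangle\le-\gamma$ almost surely.
- The *log-linear class* $\mathcal L(B,\epsilon)$ consists of the pairs with $\mathrm{TV}(P_0,P_1)\ge\epsilon$ and $\log(dP_1/dP_0)(x)=\langle\theta,x\rangle$ for some $\|\theta\|\le B$.

The second class keeps the property of the Gaussian model that makes a linear classifier optimal, and leaves the distributions otherwise free.

### 2.2 The support vector classifier

Let $Z$ equal $Y\sim P_1$ or $-X$ with $X\sim P_0$, according to a fair coin. The improvement in squared hinge loss of a vector $a$ over the zero vector is
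$$
J(a)=\tfrac12-\tfrac12\,\mathbb E(1-\langle a,Z\rangle)_+^2=\mathbb E\big[\psi(\langle a,Z\rangle)-\tfrac12\psi(\langle a,Z\rangle)^2\big].\tag{2.1}
$$
Our measure of signal strength is its regularized maximum,
$$
G(k)=\sup_{a\in\mathcal H}\big\{J(a)-\|a\|^2/k\big\},\qquad k>0.
$$
Let $\mathcal P(B,\epsilon)$ be the class of pairs for which $J(a)\ge\epsilon^2/5$ for some $\|a\|\le B$. Membership does not require any model to be correctly specified.

**Lemma 2.1.** *Every pair in $\mathcal P(B,\epsilon)$ satisfies*
$$
G(k)\ge\tfrac1{100}\min\{\epsilon^2,\;k\epsilon^4/B^2\}.
$$
*Moreover, $\mathcal M(\gamma)\subset\mathcal P(1/\gamma,1)$ and $\mathcal L(B,\epsilon)\subset\mathcal P(B,\epsilon)$. Any pair supported on $m$ orthonormal vectors with $\mathrm{TV}(P_0,P_1)\ge\epsilon$ belongs to $\mathcal P(\epsilon\sqrt m,\epsilon)$.*

We train on the first half of the data. For $t=0,\dots,n-1$, let $Z_t$ be $Y_{t+1}$ or $-X_{t+1}$ according to an independent fair coin. Given a step size $\eta$, put $k=\eta n$ and run
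$$
a_0=0,\qquad a_{t+1}=a_t+\eta\,(1-\langle a_t,Z_t\rangle)_+\,Z_t.\tag{2.2}
$$
The score of a new point is the average clipped prediction
$$
\widehat f(x)=\frac1n\sum_{t=0}^{n-1}\mathrm{clip}(\langle a_t,x\rangle).
$$
The classifier $\widehat C$ predicts class 1 with probability $\{1+\widehat f(x)\}/2$. Since $\widehat f$ is odd, its accuracy given the training data, averaged over the two classes, is $(1+\widehat\Delta)/2$, where
$$
\widehat\Delta=\mathbb E_Z\widehat f(Z)=\tfrac12\big\{\mathbb E_{P_1}\widehat f-\mathbb E_{P_0}\widehat f\big\}.
$$
Here and below, $\mathbb E_Z$ integrates over a fresh copy of $Z$ only.

### 2.3 Held-out classification accuracy

Let $\widehat E^S$ be the fraction of the $2n$ held-out observations that $\widehat C$ misclassifies. This is the statistic studied by KRSW. The *accuracy test* is
$$
\varphi_{\rm acc}=\mathbb I\Big[\widehat E^S<\tfrac12-\sqrt{\log(1/\alpha)/(4n)}\Big].
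$$
Averaging $\widehat E^S$ over the random predictions gives $\frac12-\frac1{2n}\sum_{i=1}^nd_i$, where $d_i=\{\widehat f(Y_{n+i})-\widehat f(X_{n+i})\}/2$. Its studentized form is the *soft accuracy test*
$$
\varphi_{\rm soft}=\mathbb I\Big[\textstyle\sum_i d_i>\sqrt{2\log(1/\alpha)\sum_i d_i^2}\Big].
$$
Each test needs one training run and $O(n^2)$ kernel evaluations.

## 3. Lower bounds for two-sample testing

We begin with the benchmark that applies to all tests.

**Theorem 3.1.** *There are universal constants $c,C$ such that for $\gamma,\epsilon\le c$ and $B\ge1$, every level $\alpha$ test $\varphi$ satisfies*
$$
\inf_{\mathcal M(\gamma)}\mathbb E\varphi\le\alpha+C\sqrt{n\gamma^{4/3}},\qquad
\inf_{\mathcal L(B,\epsilon)}\mathbb E\varphi\le\alpha+C\sqrt{\frac{n}{B/\epsilon^3+(B/\epsilon^2)^{4/3}}}.
$$

The proof is in Appendix B.3. The hard pairs are truncated Gaussians with a common covariance. The term $B/\epsilon^3$ is the familiar rate $\sqrt d/\epsilon^2$ for identity covariance, in dimension $d\asymp B^2/\epsilon^2$. The exponent $4/3$ comes from Gaussians that are thin in the direction of the mean shift, in a dimension too large for that direction to be found.

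## 4. Suboptimality of Hotelling-type tests

Let $\widehat\mu_0,\widehat\mu_1$ be the sample means and $\widehat\Sigma$ the pooled sample covariance operator. We call a test *Hotelling-type* if it is either

- a level $\alpha$ test that depends on the data only through $(\widehat\mu_0,\widehat\mu_1,\widehat\Sigma)$, or
- the level $\alpha$ permutation test, with any number of permutations, of a statistic that is a function of this triple.

Such statistics include Hotelling's $T^2$, its identity and diagonal variants discussed by KRSW, the quadratic-time MMD, and the kernel Fisher discriminant statistic with any regularization chosen from the triple.

**Theorem 4.1.** *Suppose that $\gamma\to0$ and $n\gamma^{3/2}\to0$. Then every sequence of Hotelling-type tests satisfies*
$$
\inf_{\mathcal M(\gamma)}\mathbb E\varphi\le\alpha+o(1).
$$

The proof is in Appendix B.4. In the construction, a small fraction of the observations lie far from the separating hyperplane, on the correct side. They inflate the variance in the separating direction until it resembles every other direction. Normalizing by the covariance then has no effect. The hinge loss, in contrast, ignores such observations once they are confidently classified.

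## 5. Accuracy of the support vector classifier near chance

The usual analysis of SGD shows that the average of $\mathbb EJ(a_t)$ is at least $G(k)-O(\eta)$ (see Srebro, Sridharan and Tewari, 2010). This is informative only when $G(k)\gtrsim k/n$, which for the margin class means $n\gtrsim\gamma^{-2}$. Below that threshold, the iterates can have a larger loss than the zero vector. We show that they nevertheless beat chance.

Define the population version of (2.2) and its average truncated score by
$$
b_0=0,\qquad b_{t+1}=b_t+\eta\nabla J(b_t),\qquad A=\frac1n\sum_{t=0}^{n-1}\mathbb E\,\psi(\langle b_t,Z\rangle).
$$
All of these quantities are deterministic.

**Theorem 5.1.** *Let $P_0,P_1$ be any distributions on the unit ball. Let $0<\eta\le1/4$, $k=\eta n$ and $R=n^2e^{-1/(100\eta)}$. Then $A\ge G(k)/3$, and*
$$
\mathbb E\widehat\Delta\ge A-C(\sqrt\eta\,A+R),\tag{5.1}
$$
$$
\mathbb E(A-\widehat\Delta)_+\le C\big(\sqrt\eta\,A+\sqrt{A/n}+R\big),\tag{5.2}
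$$
$$
\mathbb E\widehat f(Z)^2\le C(A+\eta+R).\tag{5.3}
$$

The proof is in Appendix B.5. The term $R$ is at most $1/n$ once $\eta\le1/(300\log n)$. Apart from $R$, the step size enters (5.1) and (5.2) only through a multiple of $A$. The bounds therefore remain useful when $A$ is polynomially smaller than $\eta$.

The idea is to write $a_t-b_t$ as a linear noise process plus a remainder. The noise can have a large norm, but it has mean zero and barely changes the score of any fixed point. The remainder is driven by the population scores, whose mean square is at most $2A$.

One consequence is the minimax learning curve below the classification threshold.

**Corollary 5.1.** *Let $\gamma\le1/2$. Let $\mathrm{Acc}(n,\gamma)$ be the supremum, over all learning rules that use $n$ observations from each class, of the worst-case expected accuracy over $\mathcal M(\gamma)$. Then*
$$
c\min\Big\{1,\frac{n\gamma^2}{\log(n/\gamma)}\Big\}\le\mathrm{Acc}(n,\gamma)-\frac12\le2n\gamma^2.
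$$
*The lower bound is attained by $\widehat C$.*

## 6. Power of the accuracy tests

We first bound the power at an arbitrary pair of distributions.

**Theorem 6.1.** *Both $\varphi_{\rm soft}$ and $\varphi_{\rm acc}$ have level $\alpha$. If $1\le k\le n/(300\log n)$ and $\eta=k/n$, then for every pair $(P_0,P_1)$,*
$$
1-\mathbb E\varphi_{\rm soft}\le C\sqrt\eta+C\bigg(\frac{\sqrt k\,\log(e/\alpha)}{n\,G(k)}\bigg)^{1/2},
\qquad
1-\mathbb E\varphi_{\rm acc}\le C\sqrt\eta+C\,\frac{\sqrt{\log(e/\alpha)}}{\sqrt n\,G(k)}.
$$

Thus testing requires only $G(k)\gtrsim\sqrt k/n$, whereas the usual learning guarantee requires $G(k)\gtrsim k/n$. This is a distribution-free form of the contrast between $\sqrt d/n$ and $d/n$ that KRSW emphasize. Combining it with Lemma 2.1 gives our main result.

**Theorem 6.2.** *Fix $\alpha,\beta\in(0,1)$. There are constants $c,C$, depending only on $\alpha$ and $\beta$, for which the following statements hold.*

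*(a) Let $0<\epsilon\le\min(1,B)$ and $k=\min\{B^2/\epsilon^2,\,cn/\log n\}$. Then $\varphi_{\rm soft}$ has power at least $1-\beta$ throughout $\mathcal P(B,\epsilon)$, and hence throughout $\mathcal L(B,\epsilon)$, whenever*
$$
n\ge C\bigg\{\frac B{\epsilon^3}+\Big(\frac B{\epsilon^2}\Big)^{4/3}\log^{1/3}\Big(\frac{2B}{\epsilon^2}\Big)\bigg\}.
$$

*(b) Let $k=cn/\log n$, which does not depend on $\gamma$. Throughout $\mathcal M(\gamma)$, the power is at least $1-\beta$*

- *for $\varphi_{\rm soft}$, whenever $n\ge C\gamma^{-4/3}\log^{1/3}(2/\gamma)$;*
- *for $\varphi_{\rm acc}$, whenever $n\ge C\gamma^{-4/3}\log^{2/3}(2/\gamma)$.*

Both theorems are proved in Appendix B.7. By Theorem 3.1, these sample sizes are minimax optimal up to the displayed logarithms. Suppose now that $n\asymp\gamma^{-q}$ with $4/3<q<3/2$, and take $k=n/(300\log n)$. Then the worst-case power of $\varphi_{\rm acc}$ over $\mathcal M(\gamma)$ tends to one, while that of every Hotelling-type test is at most $\alpha+o(1)$.

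**Remark 6.1.** Two known rates are special cases. For distributions on $m$ categories, $B=\epsilon\sqrt m$ gives $\sqrt m/\epsilon^2+m^{2/3}/\epsilon^{4/3}$ up to the logarithm, which is the optimal rate of Chan et al. (2014).

Next, let $\delta$ be the mean difference and $S=\mathbb E[Z\otimes Z]$. Dropping the positive part in (2.1) gives $G(k)\ge\frac18\langle\delta,(S+2I/k)^{-1}\delta\rangle$. In $\mathbb R^d$, with $S\succeq cI/d$ and $d\log n=o(n)$, the choice $k=d$ therefore detects $\delta^\top S^{-1}\delta\gtrsim\sqrt d/n$. This is the Gaussian rate in KRSW.

**Remark 6.2.** Randomized predictions are not essential for $\varphi_{\rm acc}$. The classifiers $\mathbb I[\widehat f(x)>u]$ have average accuracy $(1+\widehat\Delta)/2$ over $u\in[-1,1]$. Choosing $u$ to maximize accuracy on $n$ further pairs loses $O(n^{-1/2})$ in expectation, by the Dvoretzky–Kiefer–Wolfowitz inequality. The bounds for $\varphi_{\rm acc}$ therefore also hold for this deterministic classifier.

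## 7. Conclusion

We determined, up to logarithms, the sample size needed to distinguish two arbitrary distributions under a margin condition or a linear log density ratio. It is attained by the held-out accuracy of an SVM trained in one pass. Under a margin condition, no test based on the means and pooled covariance of the same features attains it. The cost of testing by classification found in the Gaussian model thus becomes a polynomial gain in the distribution-free model.

# Supplementary materials

## Appendix A. Open problems

- We do not know whether the logarithms in Corollary 5.1 and Theorem 6.2 are necessary.
- Our proof uses the fact that each observation is visited once. It does not cover the exact minimizer of the regularized empirical loss.
- It also uses a loss that is exactly quadratic near zero. Logistic regression would need a different argument.

## Appendix B. Technical proofs

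### B.1 Supporting lemmas

The first lemma serves both lower bounds.

**Lemma B.1.** *Let $d\ge8$ and let $\theta$ be uniform on the unit sphere of $\mathbb R^d$. Given $\theta$, let $x_1,\dots,x_M$ be independent with $x_i\sim\mathcal N(\mu_i\theta,I+\tau_i\theta\theta^\top)$, where $\tau_i\in[-1,1/2]$. If $\sum\tau_i^2\le\delta d$ and $\sum\mu_i^2\le\delta\sqrt d$, then the marginal law of $(x_1,\dots,x_M)$ is within total variation $C\sqrt\delta$ of $\mathcal N(0,I)^{\otimes M}$.*

*Proof.* We may assume $\delta\le1/4$. We may also assume $\tau_i>-1$, since total variation is lower semicontinuous under weak convergence.

Let $\theta'$ be an independent copy of $\theta$ and put $r=\langle\theta,\theta'\rangle$. The likelihood ratio of $x_i$ depends only on $\langle\theta,x_i\rangle$. A Gaussian integral along the directions $\theta\pm\theta'$ gives
$$
1+\chi^2=\mathbb E\prod_i(1-\tau_i^2r^2)^{-1/2}\exp\Big(\frac{\mu_i^2r}{1-\tau_ir}\Big).
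$$
We have $1-\tau_i^2r^2\ge(1-r^2)^{\tau_i^2}$ and $r/(1-\tau_ir)\le2|r|$. By Jensen's inequality,
$$
1+\chi^2\le\mathbb EF^\delta\le(\mathbb EF^{1/4})^{4\delta},\qquad F=(1-r^2)^{-d/2}e^{2\sqrt d|r|}.
$$
The density of $r$ is at most $\sqrt d\,(1-r^2)^{(d-3)/2}$, and $(d-3)/2-d/8\ge3d/16$. Hence
$$
\mathbb EF^{1/4}\le\sqrt d\int e^{-3dr^2/16+\sqrt d|r|/2}\,dr\le C.
$$
It follows that $\chi^2\le C\delta$, which implies the claim. ∎

For the next two lemmas, write $\nabla_t=\nabla J(b_t)$ and let $\operatorname{avg}$ denote the average over $t=0,\dots,n-1$. We assume $\eta\le1/4$.

**Lemma B.2.** *We have*
$$
A\ge G(k)/3,\qquad\operatorname{avg}\mathbb E\,\psi(\langle b_t,Z\rangle)^2\le2A,\qquad\operatorname{avg}\|\nabla_t\|^2\le8A/k.
$$

*Proof.* The function $J$ is concave, its gradient is 1-Lipschitz, and $J(0)=0$. Thus, for every $a$,
$$
J(b_{t+1})\ge J(b_t)+\frac\eta2\|\nabla_t\|^2\ge J(a)+\frac{\|b_{t+1}-a\|^2-\|b_t-a\|^2}{2\eta}.
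$$
So $J(b_t)$ is nonnegative and nondecreasing, and summing gives $J(b_t)\ge J(a)-\|a\|^2/(2\eta t)$. In particular, $J(b_t)\ge G(k)$ for $t\ge n/2$, which covers at least a third of the indices. By (2.1),
$$
A=\operatorname{avg}J(b_t)+\tfrac12\operatorname{avg}\mathbb E\,\psi(\langle b_t,Z\rangle)^2.
$$
This proves the first two claims.

The map $b\mapsto b+\eta\nabla J(b)$ is nonexpansive, so $\|\nabla_t\|=\|b_{t+1}-b_t\|/\eta$ is nonincreasing. Writing $\Gamma=\operatorname{avg}\|\nabla_t\|^2$, we get $J(b_t)\ge\frac\eta2\sum_{j<t}\|\nabla_j\|^2\ge\eta t\Gamma/2$. Averaging over $t$ gives $A\ge\eta(n-1)\Gamma/4\ge k\Gamma/8$. ∎

Let $\chi_t(z)=\mathbb I[\langle b_t,z\rangle\le1/2]$, which is a deterministic function. Define the linear noise process by $e_0=0$ and
$$
e_{t+1}=e_t+\eta\big\{\chi_t(Z_t)(1-\langle e_t,Z_t\rangle)Z_t-\mathbb E[\chi_t(Z)Z]\big\}.\tag{B.1}
$$

**Lemma B.3.** *For every $t\le n$ and every fixed $x$, we have $\mathbb E\langle x,e_t\rangle=0$ and $\mathbb E\langle x,e_t\rangle^2\le\eta\|x\|^2$. If $\|x\|\le1$, then $\Pr(|\langle x,e_t\rangle|>1/4)\le2e^{-1/(64\eta)}$.*

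*Proof.* Propagate $x$ backwards in time. Set $q_t=x$ and, for $j<t$,
$$
V_j=\eta\,\chi_j(Z_j)\langle q_{j+1},Z_j\rangle,\qquad q_j=q_{j+1}-V_jZ_j.
$$
The vector $q_{j+1}$ depends only on $Z_{j+1},\dots,Z_{t-1}$. Let $\mathbb E_j$ denote expectation given these variables. Unrolling (B.1) gives
$$
\langle x,e_t\rangle=\sum_{j<t}(V_j-\mathbb E_jV_j),
$$
a sum of martingale differences in reversed time. Since $\|Z_j\|\le1$,
$$
\|q_{j+1}\|^2-\|q_j\|^2=2V_j^2/\eta-V_j^2\|Z_j\|^2\ge V_j^2/\eta.
$$
Therefore $\sum_jV_j^2\le\eta\|x\|^2$ on every sample path, and the first two claims follow.

Now let $\|x\|\le1$, so that $|V_j|\le\eta$, and let $|\lambda|\le1/(2\eta)$. The inequality $e^{v-v^2}\le1+v$ for $|v|\le1/2$ gives
$$
\mathbb E_j\exp(\lambda V_j-\lambda^2V_j^2)\le\exp(\lambda\mathbb E_jV_j).
$$
Iterating and using the pathwise bound, we obtain $\mathbb Ee^{\lambda\langle x,e_t\rangle}\le e^{\lambda^2\eta}$. Markov's inequality with $\lambda=\pm1/(8\eta)$ completes the proof. ∎

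### B.2 Proof of Lemma 2.1

Suppose that $J(a)\ge j:=\epsilon^2/5$ and $\|a\|\le B$. By concavity, $G(k)\ge\lambda j-\lambda^2B^2/k$ for $\lambda\in[0,1]$. Taking $\lambda=\min\{1,jk/(2B^2)\}$ gives $G(k)\ge\min\{j/2,\,j^2k/(4B^2)\}$, which implies the stated bound.

For a pair in $\mathcal M(\gamma)$, we have $J(\theta/\gamma)=1/2$.

For a pair on $m$ orthonormal vectors, let $a$ have coordinates $\epsilon\,\mathrm{sign}(P_1\{i\}-P_0\{i\})$. Then $\|a\|\le\epsilon\sqrt m$ and $J(a)\ge\epsilon\,\mathrm{TV}(P_0,P_1)-\epsilon^2/2\ge\epsilon^2/2$.

For a pair in $\mathcal L(B,\epsilon)$, take $a=\theta/2$. Draw $x$ from $(P_0+P_1)/2$ and put $f=|\langle a,x\rangle|$. Given $x$, the sign of $\langle a,x\rangle$ indicates the wrong class with probability $1/(1+e^{2f})$, and $\mathrm{TV}(P_0,P_1)=\mathbb E\tanh f$. When $f\le1$, the conditional contribution of $x$ to $J(a)$ is
$$
f\tanh f-f^2/2\ge(\tanh1-\tfrac12)f^2\ge f^2/4.
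$$
When $f>1$, it is
$$
\frac12-\frac{(1+f)^2}{2(1+e^{2f})}\ge\frac12-2e^{-2}>\frac15.
$$
Both are at least $\tanh^2(f)/5$. Jensen's inequality gives $J(a)\ge\epsilon^2/5$. ∎

### B.3 Proof of Theorem 3.1 (minimax lower bounds)

Identify $\mathbb R^d$ with a subspace of $\mathcal H$. For $\mu,\sigma\in[0,1]$ and a unit vector $\theta$, let $x\sim\mathcal N(\mu\theta,I-(1-\sigma^2)\theta\theta^\top)$. Let $P_1$ be the law of $x/(4\sqrt d)$ given $\|x\|\le4\sqrt d$, and let $P_0$ be its reflection through the origin. The choice $\mu=0$, $\sigma=1$ gives a null pair.

By Gaussian concentration, the conditioning removes probability at most $e^{-2d}$ per observation. Draw $\theta$ uniformly, negate the $X_i$, and apply Lemma B.1 with $M=4n$. For $d\ge8$, every level $\alpha$ test has average power at most
$$
\alpha+C\Big(\frac{n(1-\sigma^2)^2}{d}+\frac{n\mu^2}{\sqrt d}\Big)^{1/2}+8ne^{-2d}.\tag{B.2}
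$$
Let $n_*$ denote $\gamma^{-4/3}$ or $B/\epsilon^3+(B/\epsilon^2)^{4/3}$, as appropriate. We may assume $n\le n_*$. In each case below, $d\ge8$ and $n_*\lesssim d^{3/2}$, so the last term of (B.2) is $O(n/n_*)$. It remains to show that the expression in parentheses is also $O(n/n_*)$.

**• Part 1 (margin class).** Take $\sigma=0$, $d=\lfloor\gamma^{-4/3}\rfloor$ and $\mu=4\gamma\sqrt d$, which is at most one for small $\gamma$. The pair belongs to $\mathcal M(\gamma)$, and the expression equals $n/d+16n\gamma^2\sqrt d\lesssim n\gamma^{4/3}$.

**• Part 2 (log-linear class).** Let $0<\mu\le\sigma$. The two truncations have equal normalizing constants, so the log density ratio is linear with norm $8\mu\sqrt d/\sigma^2$.

Let $g$ be the $\mathcal N(\mu,\sigma^2)$ density and $x^\perp$ the part of $x$ orthogonal to $\theta$. The difference $g(t)-g(-t)$ is nonnegative for $t\ge0$, and is at least $c\,t\mu/\sigma^3$ on $[0,\sigma]$. Hence
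$$
\mathrm{TV}(P_0,P_1)\ge\Pr(\|x^\perp\|\le3\sqrt d)\int_0^\sigma\{g(t)-g(-t)\}\,dt\ge c_1\mu/\sigma
$$
for a universal $c_1>0$. Put $\mu=\sigma\epsilon/c_1$ and $d_*=\{c_1B/(8\epsilon)\}^2$. The pair then belongs to $\mathcal L(B,\epsilon)$ whenever $d/d_*\le\sigma^2\le1$.

The ratio of $(B/\epsilon^2)^{4/3}$ to $B/\epsilon^3$ is $(B\epsilon)^{1/3}$. We distinguish two cases.

- If $(B/\epsilon^2)^{4/3}>d_*$, then $B\epsilon\lesssim1$ and $n_*\asymp B/\epsilon^3$. Take $d=\lfloor d_*\rfloor$ and $\sigma=1$. The expression is $O(n\epsilon^3/B)$.
- Otherwise $B\epsilon\gtrsim1$ and $n_*\asymp(B/\epsilon^2)^{4/3}$. Take $d=\lfloor(B/\epsilon^2)^{4/3}\rfloor$ and $\sigma^2=d/d_*$. Then $\mu^2\lesssim d\epsilon^4/B^2\le d^{-1/2}$, so the expression is $O(n/d)$. ∎

### B.4 Proof of Theorem 4.1 (Hotelling-type tests)

Along any subsequence with $n<1/\gamma$, the result follows from Theorem 3.1. So assume $n\ge1/\gamma$. Put $M=4n$ and $d=\lceil1/\gamma\rceil$. Choose $K\to\infty$ so slowly that $KM=o(d^{3/2})$, and put $p=K/d$. Since $M\ge d$, we have $K=o(\sqrt d)$, and therefore
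$$
pd\to\infty,\qquad Mp\to\infty,\qquad Mp=o(\sqrt d),\qquad Mp^2\to0.\tag{B.3}
$$

**• Part 1 (construction).** Let $U$ be uniform on $[\sqrt{3/7},2\sqrt{3/7}]$, so that $\mathbb EU^2=1$. With probability $p$, let $\zeta=U/\sqrt p$ and call the observation *distant*. Otherwise let $\zeta=4\gamma\sqrt d$. For small $\gamma$,
$$
4\gamma\sqrt d\le\zeta\le\sqrt d,\qquad(\mathbb E\zeta)^2=O(p),\qquad\mathbb E\zeta^2=1+O(p),\qquad\mathbb E\zeta^4=O(1/p).
$$
Given a uniformly random unit vector $\theta$, generate observations as $\pm\zeta\theta+\mathcal N(0,I-\theta\theta^\top)$, with the sign determined by the class.

Conditioning on the norm being at most $4\sqrt d$ and dividing by $4\sqrt d$ gives a pair in $\mathcal M(\gamma)$. The same operations turn $\mathcal N(0,I)$ into a null distribution on the ball. The conditioning changes either joint law by at most $Me^{-2d}=o(1)$, so we omit it and the rescaling. The $M\times d$ data matrix is then
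$$
\mathbf X=v\theta^\top+\mathbf G(I-\theta\theta^\top),
$$
where $v_i=\pm\zeta_i$ and $\mathbf G$ has independent standard Gaussian entries.

Suppose first that the number $P\ge0$ of permutations is fixed, and condition on the permutations. Let $\mathcal V\subset\mathbb R^M$ be spanned by the constant vector and the $P+1$ label vectors. Let $\Pi$ be the projection onto $\mathcal V$, whose dimension is $\ell\le P+2$. The original and permuted statistics are all functions of
$$
\mathcal S=(\Pi\mathbf X,\ \mathbf X^\top\mathbf X).
$$
We will show that the law of $\mathcal S$ is within $o(1)$ in total variation of its law for a standard Gaussian matrix, uniformly in the permutations.

Orthogonal maps of $\mathbb R^M$ that fix $\mathcal V$ pointwise preserve both $\mathcal S$ and the law of $\mathbf G$. Hence the law of $\mathcal S$ given $v$ depends only on $\Pi v$ and $H=\|v-\Pi v\|^2$. The moments of $\zeta$ give
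$$
\mathbb E\|\Pi v\|^2\le M(\mathbb E\zeta)^2+\ell\,\mathbb E\zeta^2=O(Mp),\qquad H=M+O_P\big(\sqrt{M/p}+Mp\big).\tag{B.4}
$$

**• Part 2 (smoothing).** Let $W\sim\chi^2_{M-\ell}/(M-\ell)$ be independent of everything else. We claim that the laws of $(\Pi v,H)$ and $(\Pi v,HW)$ are within $o(1)$ in total variation.

With probability tending to one, there are more than $2^{P+1}$ distant observations. Two of them, say the first such pair $i,j$, then have equal labels in all $P+1$ labelings. Condition on the set of distant indices, on every $\zeta$ except $\zeta_i$ and $\zeta_j$, and on $U_i+U_j$. This determines $\Pi v$, because every vector in $\mathcal V$ has equal $i$th and $j$th coordinates. It also gives
$$
H=H_0+\frac{L^2\omega^2}{2p},
$$
where $U_i-U_j=L\omega$ and $\omega$ is uniform on $[-1,1]$. The quantities $H_0\in[0,H]$ and $L>0$ are determined by the conditioning, and the law of $L$ does not depend on $n$.

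Replacing $H$ by $HW$ replaces $\omega^2$ by
$$
W\omega^2+2pH_0(W-1)/L^2.
$$
The slope tends to one in probability. The intercept is $O_P(p\sqrt M)=o_P(1)$ by (B.3). The variable $\omega^2$ has a fixed density, and translation and dilation are continuous in $L^1$. The claim follows by conditioning on $W$ and applying bounded convergence.

**• Part 3 (Gaussian comparison).** Condition on $(\Pi v,H)$ and put $1+\tau=H/(M-\ell)$. The law of $\mathcal S$ generated from $(\Pi v,HW)$ is the law obtained by replacing $v$ with $\Pi v+\mathcal N(0,(1+\tau)(I-\Pi))$.

Use an orthonormal basis of $\mathbb R^M$ adapted to $\mathcal V$. The rows of the resulting matrix have the form in Lemma B.1. There are $\ell$ rows with $\tau_i=-1$, whose $\mu_i$ are the coordinates of $\Pi v$. The remaining rows have $\tau_i=\tau$ and $\mu_i=0$. By (B.3) and (B.4), $\tau=o_P(1)$ and
$$
\sum\tau_i^2\le\ell+M\tau^2=O_P(1/p)=o_P(d),\qquad\sum\mu_i^2=\|\Pi v\|^2=o_P(\sqrt d).
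$$
Lemma B.1 and Part 2 now give the required closeness. Under the Gaussian null, the test rejects with probability at most $\alpha+o(1)$. The same is therefore true on average over $\theta$, and hence for some $\theta$.

Finally, suppose that the number of permutations tends to infinity, or that all permutations are used. The $p$-value then differs by $O(P^{-1/2})$ in mean from the one based on a fixed number $P$ of random permutations. For any $\delta>0$, the average power is thus at most $\alpha+\delta+C/(\delta\sqrt P)+o(1)$. Let $P\to\infty$ and then $\delta\to0$. A general sequence of tests reduces to these cases by passing to subsequences. ∎

### B.5 Proof of Theorem 5.1 (accuracy near chance)

Lemma B.2 gives $A\ge G(k)/3$. Since $\mathrm{clip}\ge\psi$, we have
$$
\widehat\Delta\ge\widehat A:=\operatorname{avg}\mathbb E_Z\,\psi(\langle a_t,Z\rangle).
$$
We compare $\widehat A$ with $A$. Write $a_t=b_t+e_t+r_t$, where $e_t$ is defined in (B.1). For a fresh copy $Z$, and suppressing the index $t$, set
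$$
s=\langle b_t,Z\rangle,\quad u=\langle e_t,Z\rangle,\quad\rho=\langle r_t,Z\rangle,\quad\psi=\psi(s),\quad w=1-\psi,\quad\chi=\chi_t(Z),
$$
$$
h=\rho+(1-\chi)u,\qquad D=\psi(s+u+\rho)-\psi-\chi u.
$$
In the recursions we evaluate these quantities at $Z=Z_t$, which does not change their joint law. Considering $s\le1/2$ and $s>1/2$ separately shows that
$$
\chi\psi=\chi s,\qquad|w-\chi|\le|\psi|,\qquad1-\chi\le4\psi^2.\tag{B.5}
$$

**• Part 1 (pointwise bounds).** Let $\Omega=\{|u|\le1/4\}$ and $Q=Dh\,\mathbb I_\Omega$. We claim that, on $\Omega$,
$$
D^2\le Q,\qquad w|D-h|\le2Q,\qquad D\rho\ge Q/2-2\psi^2u^2.\tag{B.6}
$$
Put $s'=s+\chi u$. On $\Omega$ we have $\psi(s')=\psi+\chi u$, and so $D=\psi(s'+h)-\psi(s')$. The first inequality holds because $\psi(\cdot)$ is nondecreasing and 1-Lipschitz.

For the second inequality, we may assume $w>0$. Then $1-s'\ge w/2$ and $D=\min(h,1-s')$. So either $D=h$, or $h>D\ge w/2$. In the latter case $w(h-D)\le2Dh$.

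For the third inequality, write
$$
D\rho=Q-D(1-\chi)u\ge Q-D^2/2-(1-\chi)u^2/2,
$$
and apply the first inequality and (B.5).

Outside $\Omega$ we use crude bounds. The map $a\mapsto a-\eta\psi(\langle a,z\rangle)z$ is nonexpansive and fixes the origin. Hence $\|a_t\|\le\eta t$, and likewise $\|b_t\|\le\eta t$. From (B.1), $\|e_t\|\le2\eta t$. All of $s,u,\rho,\psi,w,h,D$ are therefore $O(n)$. By Lemma B.3, applied conditionally on $Z$, the complement of $\Omega$ contributes $O(R')$ to the expectation of any product of two of them, where $R'=n^2e^{-1/(64\eta)}$.

**• Part 2 (the remainder).** The recursions for $a_t$ and $b_t$ read
$$
a_{t+1}=a_t+\eta(w-\chi u-D)Z_t,\qquad b_{t+1}=b_t+\eta\,\mathbb E[wZ].
$$
Subtracting the second of these and (B.1) from the first gives
$$
r_{t+1}=r_t-\eta DZ_t+\eta\xi_t,\qquad\xi_t=(w-\chi)Z_t-\mathbb E[(w-\chi)Z].
$$
The vector $\xi_t$ is centered and independent of $r_t$, and $\mathbb E\|\xi_t\|^2\le\mathbb E\psi^2$ by (B.5). Thus
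$$
\mathbb E\|r_{t+1}\|^2\le\mathbb E\|r_t\|^2-2\eta\,\mathbb E[D\rho]+2\eta^2(\mathbb ED^2+\mathbb E\psi^2).
$$
Since $\psi$ depends only on $Z$, Lemma B.3 gives $\mathbb E[\psi^2u^2]\le\eta\,\mathbb E\psi^2$. Using (B.6) and $\eta\le1/4$, we obtain
$$
\mathbb E\|r_{t+1}\|^2\le\mathbb E\|r_t\|^2-\frac\eta2\mathbb EQ+6\eta^2\mathbb E\psi^2+C\eta R'.
$$
Sum over $t$, using $r_0=0$, $Q\ge0$ and Lemma B.2. This yields
$$
\operatorname{avg}\mathbb EQ\le C(\eta A+R'),\qquad\max_t\mathbb E\|r_t\|^2\le Ck(\eta A+R').\tag{B.7}
$$

**• Part 3 (decomposition of the error).** Since $w+\psi=1$ and $\chi\psi=\chi s$, we have the exact identity
$$
\psi(\langle a_t,Z\rangle)-\psi=\chi u+D=w(u+\rho)+\chi su+\psi D+w(D-h).
$$
Recall that $\nabla_t=\mathbb E[wZ]$, and put $m_t=\mathbb E[\chi sZ]$. Integrating over $Z$ and averaging over $t$ gives $\widehat A-A=T_1+T_2+T_3$, where
$$
T_1=\operatorname{avg}\langle\nabla_t+m_t,e_t\rangle,\qquad T_2=\operatorname{avg}\langle\nabla_t,r_t\rangle,\qquad T_3=\operatorname{avg}\mathbb E_Z[\psi D+w(D-h)].
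$$
By the Cauchy–Schwarz inequality, Lemma B.2 and (B.6),
$$
\mathbb E|T_2|\le\Big(\frac{8A}k\max_t\mathbb E\|r_t\|^2\Big)^{1/2},\qquad
\mathbb E|T_3|\le\big(2A\operatorname{avg}\mathbb EQ\big)^{1/2}+2\operatorname{avg}\mathbb EQ+CR'.
$$
Insert (B.7), and use $\sqrt{AR'}\le\sqrt\eta A+R'/\sqrt\eta$ and $R'/\sqrt\eta\le CR$. We obtain
$$
\mathbb E|T_2|+\mathbb E|T_3|\le C(\sqrt\eta\,A+R).\tag{B.8}
$$
Lemma B.3 gives $\mathbb ET_1=0$, so (5.1) follows.

**• Part 4 (the linear term).** By (B.1),
$$
\langle b_t,e_{t+1}-e_t\rangle=\eta\big(N_t-\langle m_t,e_t\rangle\big),
$$
where $N_t$ is $\chi s(1-u)$, evaluated at $Z_t$, minus its conditional mean given $Z_0,\dots,Z_{t-1}$. The $N_t$ are martingale differences, and Lemma B.3 gives $\mathbb EN_t^2\le(1+\eta)\mathbb E\psi^2$. We also have
$$
\langle b_{t+1},e_{t+1}\rangle-\langle b_t,e_t\rangle=\eta\langle\nabla_t,e_{t+1}\rangle+\langle b_t,e_{t+1}-e_t\rangle.
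$$
Summing over $t$ and using $b_n=\eta\sum_t\nabla_t$ eliminates $m_t$:
$$
T_1=\operatorname{avg}\langle\nabla_t,\,e_t+e_{t+1}-e_n\rangle+\operatorname{avg}N_t.
$$
Lemmas B.2 and B.3 now give
$$
(\mathbb ET_1^2)^{1/2}\le3\sqrt\eta\,(8A/k)^{1/2}+(4A/n)^{1/2}\le11\sqrt{A/n}.
$$
Together with (B.8), this proves (5.2).

Finally, $|\mathrm{clip}|\le|\psi(\cdot)|$ and $\psi(\langle a_t,Z\rangle)=\psi+\chi u+D$. Jensen's inequality gives
$$
\mathbb E\widehat f(Z)^2\le3\operatorname{avg}\mathbb E[\psi^2+u^2+D^2].
$$
Lemmas B.2 and B.3, with (B.6) and (B.7), bound the right side by $C(A+\eta+R)$. This proves (5.3). ∎

### B.6 Proof of Corollary 5.1

Take $\eta=c_2/\log(n/\gamma)$ for a small universal constant $c_2$. By Lemmas 2.1 and B.2,
$$
A\ge\tfrac1{300}\min(1,\eta n\gamma^2)\ge\tfrac{c_2}{300}(\gamma/n)^3.
$$
On the other hand, $R\le(\gamma/n)^{1/(100c_2)-2}$ and $\gamma/n\le1/4$. For small enough $c_2$, the error term in (5.1) is therefore at most $A/2$. This proves the lower bound.

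For the upper bound, take $d=\lfloor\gamma^{-2}\rfloor$ orthonormal vectors $v_j$ and independent random signs $\sigma_j$. Let $P_1$ be uniform on $\{\sigma_jv_j\}$ and $P_0$ uniform on $\{-\sigma_jv_j\}$. The margin is $d^{-1/2}\ge\gamma$.

The index of a new observation appears in the training data with probability at most $2n/d$. If it does not appear, the label is a fair coin given the observation and the training data. The expected accuracy is thus at most $1/2+n/d\le1/2+2n\gamma^2$. ∎

### B.7 Proof of Theorems 6.1 and 6.2

**• Part 1 (level).** Assume the null and condition on the training data. The $d_i$ are independent and symmetric. Hoeffding's inequality, applied conditionally on $|d_1|,\dots,|d_n|$, shows that $\varphi_{\rm soft}$ has level $\alpha$. The statistic $\widehat E^S$ is an average of $2n$ independent indicators and has mean $1/2$, so Hoeffding's inequality also covers $\varphi_{\rm acc}$.

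**• Part 2 (power).** We may assume $G(k)>0$, and hence $A>0$. The condition on $k$ gives $\eta\le1/4$ and $R\le1/n$. Put $\Lambda=\log(e/\alpha)$.

Given the training data, the $d_i$ are independent with mean $\widehat\Delta$ and second moment at most $\mathbb E_Z\widehat f(Z)^2$. If $\varphi_{\rm soft}=0$, then
$$
nA\le n(A-\widehat\Delta)_++\Big|\sum_i(d_i-\widehat\Delta)\Big|+\Big(2\Lambda\sum_id_i^2\Big)^{1/2}.
$$
By (5.2), (5.3) and $k\ge1$, the right side has expectation at most $C\sqrt\eta\,nA+C\sqrt{\Lambda(nA+k)}$. Markov's inequality gives
$$
1-\mathbb E\varphi_{\rm soft}\le C\sqrt\eta+C(\sqrt y+y),\qquad y=\frac{\Lambda\sqrt k}{nA}.
$$
For $y\le1$, the first bound of Theorem 6.1 follows from $A\ge G(k)/3$. For $y>1$ it is trivial.

Similarly, $1-2\widehat E^S$ has conditional mean $\widehat\Delta$ and conditional variance at most $1/(2n)$. If $\varphi_{\rm acc}=0$, then
$$
A\le(A-\widehat\Delta)_++|1-2\widehat E^S-\widehat\Delta|+\sqrt{\Lambda/n}.
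$$
Since $A\le1$, the right side has expectation at most $C\sqrt\eta A+C\sqrt{\Lambda/n}$. Markov's inequality gives the second bound and completes the proof of Theorem 6.1.

**• Part 3 (sample sizes).** Constants may now depend on $\alpha$ and $\beta$. Choose $c\le1/300$ so that the term $C\sqrt\eta$ in Theorem 6.1 is at most $\beta/2$ whenever $\eta\le c/\log2$. Taking the constant in the sample size conditions large ensures $k\ge1$. It then suffices to verify, for a large constant $C'$, that $nG(k)\ge C'\sqrt k$ for $\varphi_{\rm soft}$ and $\sqrt n\,G(k)\ge C'$ for $\varphi_{\rm acc}$.

In case (a), $k\le B^2/\epsilon^2$, so Lemma 2.1 reduces the condition to
$$
n\sqrt k\ge100\,C'B^2/\epsilon^4.
$$
If $k=B^2/\epsilon^2$, this holds when $n\ge CB/\epsilon^3$. If $k=cn/\log n$, it holds when $n\ge C(B/\epsilon^2)^{4/3}\log^{1/3}(2B/\epsilon^2)$.

In case (b), Lemma 2.1 gives $G(k)\ge\min(1,c\gamma^2n/\log n)/100$. The condition for $\varphi_{\rm soft}$ holds when $n^{3/2}\ge C\gamma^{-2}\sqrt{\log n}$, and the condition for $\varphi_{\rm acc}$ holds when $n^{3/2}\ge C\gamma^{-2}\log n$. These follow from the stated sample sizes, which completes the proof of Theorem 6.2. ∎
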